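# Posterior Sampling by Convex Optimization Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a constrained posterior cannot in general be sampled by solving a moderate number of convex optimization problems in parallel. The result covers the constrained weighted Bayesian bootstrap and every other procedure that accesses the constraint through an exact solver, with arbitrary convex objectives and arbitrary post-processing. For a standard normal posterior in $p$ dimensions, truncated to a nearly spherical convex set, a procedure with $R$ rounds of solves needs $\exp(cp/R^7)$ solves per round, up to a polynomial factor. With fewer, it cannot even find the sign of a coordinate about which the posterior is almost certain. A fixed number of rounds therefore costs exponentially many solves, as rejection sampling does, and a polynomial number of solves costs polynomially many rounds. The same obstruction holds for smooth, strongly log-concave posteriors, where the number of rounds must grow at least like the square root of the condition number. An upper bound shows that the trade-off has the correct form, apart from the power of $R$.

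## 1 Introduction

In many Bayesian models the posterior mode is easy to compute while the posterior distribution is hard to explore. The gap is especially visible when the parameter is confined to a convex set. Convex solvers handle such restrictions routinely, whereas Markov chains slow down at the boundary and must be run one step after another. It is natural to hope that the solver can do the sampling.

Many methods rest on this hope. The weighted likelihood bootstrap (Newton and Raftery, 1994) and its descendants (Fong et al., 2019; Newton et al., 2021) maximize randomly reweighted objectives. Perturb-and-MAP (Papandreou and Yuille, 2011) and randomize-then-optimize (Bardsley et al., 2014) use other perturbations, and posterior projection (Astfalck et al., 2024) maps unconstrained draws to the constraint set. Rosen and Xu (2026) propose the constrained weighted Bayesian bootstrap (CWBB), which turns any constrained optimizer into an approximate sampler. They justify it in fixed dimension under smooth equality constraints. In all of these methods the optimizations are independent, so they can run simultaneously. This raises a basic question. Can some choice of perturbations, perhaps with importance weights or a few pilot stages, give the correct posterior under a general convex constraint?

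Existing lower bounds do not answer this question, because they restrict the algorithm to local information. Chewi et al. (2023) and Zhou and Suzuki (2026) bound the number of gradient evaluations needed for sampling, and Vempala (2026) bounds the number of membership tests. Lower bounds on parallel rounds were developed for optimization by Nemirovski (1994) and Bubeck et al. (2019), and for sampling by Zhou et al. (2025) and Dogariu (2026). They use chains of hidden directions, of which a round of local queries uncovers only the next few. Woodworth and Srebro (2016) also allow proximal steps, but only on individual terms of a sum. An exact solver for the whole problem is much stronger: it can follow an ordinary chain to its end in a single call.

In this work, we answer the question in the negative. We keep the idea of a hidden chain and introduce a new kind of link, which transmits a force under the posterior but not under a convex solve. The analysis counts fixed points, and it uses only the fact that a local optimum of a convex problem is global. It therefore applies to every convex objective. To our knowledge, this is the first polynomial lower bound on the number of rounds for log-concave sampling when exact global optimization is available.

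## 2 Methods

Consider observations $y_1,\dots,y_n\sim N(\theta,nI_p)$, and place the origin at their mean. A flat prior on a compact convex set $K$, or a prior proportional to $e^{-V}$ with $V$ strongly convex, gives the posterior

$$
\pi_K(\theta)\propto e^{-\|\theta\|^2/2}\,\mathbf 1(\theta\in K),\qquad\text{or}\qquad \pi_V(\theta)\propto e^{-\|\theta\|^2/2-V(\theta)} .
$$

The set $K$, or the function $V$, is accessed through an exact solver. A *request* is any convex function $g:\mathbb R^p\to\mathbb R$, and the answer is

$$
S(K,g)=\operatorname*{arg\,min}_{\theta\in K}g(\theta),\qquad\text{or}\qquad S(V,g)=\operatorname*{arg\,min}_{\theta}\{V(\theta)+g(\theta)\}.
$$

Ties in the first problem are broken by smallest Euclidean norm. A positive weight on $V$ is obtained by rescaling $g$.

**Algorithm 1.** A general $(R,N)$-procedure.

> For $r=1,\dots,R$:
>
> &emsp;Choose at most $N$ requests, using a random seed and all earlier answers.
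>
> &emsp;Solve them in parallel.
>
> Output any function of the seed and the answers.

The choices must be measurable, and no limit is placed on computation outside the solver. CWBB is the case $R=1$ in which $g$ is a Dirichlet-weighted negative log-likelihood. Other weight distributions and oblique projections also have $R=1$. A projection tests membership in $K$, so rejection sampling and importance resampling are included. Projected Langevin chains (Bubeck et al., 2018) have large $R$.

**Illustrative example.** The mechanism behind the lower bound is visible in one dimension. For $0<h\le1$, define two interlaced staircases

$$
a(z)=\int_0^z4\min\{\cos(2\pi t/h),0\}^2\,dt,\qquad b(z)=a(z+h/2)-h/2. \tag{1}
$$

For each integer $k$, the function $a$ equals $kh$ on the *flat* $[kh-h/4,kh+h/4]$ and climbs by $h$ on the *rise* $[kh+h/4,kh+3h/4]$. The function $b$ is constant on every rise of $a$. Both are odd, twice continuously differentiable and within $h/2$ of the identity. Their first derivatives lie in $[0,4]$, and their second derivatives are bounded by $26/h$ in absolute value.

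Let $V(z)=z^2/2-\lambda v\,a(z)$, with an unknown sign $v$ and $0<\lambda\le h/52$. This function is strongly convex. The posterior treats $a$ and $b$ as almost the same, and the posterior mean of $b$ is $\lambda v\{1/2+O(h)\}$.

The solver behaves differently. On a flat, the slope of $V+g$ does not depend on $v$. The minimizers for $v=1$ and $v=-1$ therefore coincide or lie in the same rise. Hence $b\{S(V,g)\}$ does not depend on $v$, for any request $g$. Our construction chains together high-dimensional versions of this example, with $b$ at each stage switching on a force on $a$ at the next.

## 3 Theory

Let $B(r)$ be the centered ball of radius $r$. We use two classes of well-behaved problems:

$$
\begin{aligned}
\mathcal C_p&=\{K\text{ closed and convex}:\ B(\sqrt p/2)\subset K\subset B(\sqrt p)\},\\
\mathcal V_p(\kappa)&=\{V\in C^2(\mathbb R^p):\ I/2\preceq\nabla^2V\preceq\kappa I\}.
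\end{aligned}
$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For integers $p\ge2$ and $R\ge1$, let*

$$
\varepsilon=p^4\exp(-cp/R^7),\qquad \Delta=c\,(p/R^5)^{1/2},
$$

*and suppose $\varepsilon<1$. Then there is a random pair of sets $K^+,K^-\in\mathcal C_p$ such that:*

*(a) The two posteriors disagree about the sign of the first coordinate:*

$$
\mathbb E\,\pi_{K^+}(\theta_1\le\Delta)\le\varepsilon,\qquad \mathbb E\,\pi_{K^-}(\theta_1\ge-\Delta)\le\varepsilon .
$$

*(b) Every $(R,N)$-procedure, run with the same seed on $K^+$ and $K^-$, receives identical answers in the two runs with probability at least $1-N\varepsilon$.*

*(c) If an $(R,N)$-procedure outputs a point whose law on input $K$ is $Q_K$, then*

$$
\mathbb E\,d_{\mathrm{TV}}(Q_{K^+},\pi_{K^+})\ge1-N\varepsilon .
$$

**Theorem 2.** *There is an absolute constant $C$ such that Theorem 1 also holds with the sets $K^\pm$ replaced by a random pair of functions $V^\pm\in\mathcal V_p(CR^2)$.*

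By part (c), a sampler with a fixed number of rounds that is accurate on $\mathcal C_p$ needs $e^{\Omega(p)}$ solves. Rejection sampling from the unconstrained posterior uses $e^{O(p)}$. With a polynomial number of solves, the number of rounds must be at least of order $(p/\log p)^{1/7}$.

Parts (a) and (b) show that the difficulty remains when only one credible interval is wanted. Suppose a procedure reports an interval for $\theta_1$ that, for each $K\in\mathcal C_p$, has posterior mass at least $1/2$ with probability at least $0.9$. On the pair in Theorem 1, this interval contains all of $[-\Delta,\Delta]$ with probability at least $0.8-(N+4)\varepsilon$. For fixed $R$ its length is then of order at least $\sqrt p$, although the posterior standard deviation of $\theta_1$ is at most one.

Theorem 2 shows that a hard boundary is not needed. For a Gaussian posterior, one round of $p+1$ solves determines the distribution, whatever its condition number. For general members of $\mathcal V_p(\kappa)$, at least order $\sqrt\kappa$ rounds are needed, unless $N$ is exponential in $p/\kappa^{7/2}$ up to a polynomial factor.

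The proofs show that the two instances coincide in a neighborhood of every returned point. Both theorems therefore remain true if the solver also reports Lagrange multipliers, function values or derivatives there. In particular, Jacobian corrections of the kind used in randomize-then-optimize do not avoid the bound.

Finally, the exponent does decrease polynomially with the number of rounds.

**Proposition 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $p$ and $R$, some $(R,N)$-procedure with*

$$
N\le\log(3R)\exp\{C_\eta(1+p/R^{1/3})\}
$$

*satisfies $d_{\mathrm{TV}}(Q_K,\pi_K)\le\eta$ for every $K\in\mathcal C_p$. It uses only Euclidean projections.*

## 4 Discussion

Optimization-based samplers are attractive because their solves can run in parallel. The results above show that no such method can use few rounds, use subexponentially many solves, and be accurate for every convex constraint. A guarantee for CWBB or a refinement must therefore use more than convexity. The fixed-dimensional regularity conditions of Rosen and Xu (2026) are one such assumption, and our results do not conflict with their theorems.

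The bounds concern the worst case, and the constants are too small to give numerical guidance. They say nothing about a particular set such as the monotone cone. They do not cover methods that inspect a formula for the constraint, or that couple many copies of the parameter in one program. Convexity of the requests is also essential, since one global optimization of a Gumbel process over $K$ gives an exact draw (Maddison et al., 2014). The best power of $R$, which lies between $1/3$ and $7$, remains open.

---

# Supplementary Material

## A Proof of Main Results

### A.1 Proof Preliminaries

The letter $C$ denotes absolute constants that may change from line to line. We use the following standard facts.

- **Hoeffding's inequality.** Independent mean-zero variables with $|\xi_i|\le c_i$ satisfy $\mathrm{pr}(\sum_i\xi_i\ge t)\le\exp\{-t^2/(2\sum_ic_i^2)\}$ for $t\ge0$.
- **Gaussian norms.** If $\xi\sim N(0,I_k)$, then $\mathrm{pr}(\|\xi\|^2\ge4k)\le e^{-k/2}$ and $\mathrm{pr}(|\|\xi\|^2-k|\ge k/3)\le2e^{-k/72}$. Also $\mathbb Ee^{s\|\xi\|}\le e^{s\sqrt k+s^2/2}$ for $s\ge0$.
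- **Lipschitz tilts.** If $F$ is $\alpha$-strongly convex and $f$ is $s$-Lipschitz, the laws proportional to $e^{-F}$ and $e^{-F-f}$ are within $s/\alpha$ in the Wasserstein distance $\mathcal W_1$. This follows by combining the log-Sobolev and Talagrand inequalities (Bakry et al., 2014).

The only property of the solver needed for the lower bounds is locality.

**Lemma 1 (Locality).** *If two compact convex sets $K,K'$ coincide in a neighborhood of $S(K,g)$, then $S(K',g)=S(K,g)$. If two strongly convex functions $V,V'$ coincide in a neighborhood of $S(V,g)$, then $S(V',g)=S(V,g)$.*

*Proof.* The second claim holds because a local minimum of $V'+g$ is its unique global minimum. For the first, let $\theta=S(K,g)$ and suppose $\theta'=S(K',g)\ne\theta$. Since $\theta\in K'$, either $g(\theta')<g(\theta)$, or the values are equal and $\|\theta'\|<\|\theta\|$. Points of the open segment from $\theta$ to $\theta'$ that are close to $\theta$ lie in $K$. By convexity, they have a smaller objective than $\theta$, or no larger an objective and a smaller norm. This contradicts the definition of $\theta$. ∎

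### A.2 Proof of Proposition 1

We combine annealed importance sampling (Neal, 2001) with the proximal sampler and its contraction property (Lee et al., 2021; Chen et al., 2022). The number of paths is chosen as in Chatterjee and Diaconis (2018).

Let $W(\theta)=\operatorname{dist}(\theta,K)$, which one projection evaluates. Put $\gamma=N(0,I_p)$, $G=4\sqrt p$, $\lambda_i=iG/R$ and $\gamma_i\propto e^{-\lambda_iW}\gamma$. Since $\{W\le t\}\subset(1+2t/\sqrt p)K$, we have $\gamma(W\le t)\le e^{2t\sqrt p}\gamma(K)$. Hence

$$
z_G=\int e^{-GW}d\gamma=\int_0^\infty Ge^{-Gt}\gamma(W\le t)\,dt\le2\gamma(K).
$$

Thus $\gamma_R(K)\ge1/2$, and $\gamma_R(\cdot\mid K)=\pi_K$.

*One step.* Let $\tau=R^{-1/3}$. From $\theta$, the kernel $P_i$ draws $z\sim N(\theta,\tau^2I)$ and then draws $\theta'$ from the density proportional to $\gamma_i(\theta')\exp\{-\|\theta'-z\|^2/(2\tau^2)\}$. It is reversible for $\gamma_i$. By the bound on Lipschitz tilts, it contracts $\mathcal W_1$ by the factor $(1+\tau^2)^{-1}$, and $\mathcal W_1(\gamma_i,\gamma_{i+1})\le G/R$.

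Given $z$, the law of $\theta'$ is proportional to $e^{-\lambda_iW}N(m,s^2I)$, with $m$ and $s\le\tau$ known. Propose from the law proportional to $e^{\lambda_i\|\theta'-m\|}N(m,s^2I)$, and accept with probability

$$
\exp[-\lambda_i\{W(\theta')-W(m)+\|\theta'-m\|\}]\le1 .
$$

This is exact rejection sampling. With $\xi\sim N(0,I_p)$, its acceptance rate is at least $\mathbb Ee^{-G\tau\|\xi\|}/\mathbb Ee^{G\tau\|\xi\|}\ge e^{-16\tau p}$. All the proposals can be tested in one round.

*Paths.* Let $Q$ be the law of the path with $\theta^0\sim\gamma$ and $\theta^i\sim P_i(\theta^{i-1},\cdot)$ for $1\le i<R$. Let $P$ be the law of the path generated backwards, with $\theta^{R-1}\sim\gamma_R$ and $\theta^{i-1}\sim P_i(\theta^i,\cdot)$. Reversibility gives

$$
\omega=\frac{dP}{dQ}=z_G^{-1}\exp\Big\{-\frac GR\sum_{i=0}^{R-1}W(\theta^i)\Big\}.
$$

Let $r_i$ be the $\mathcal W_1$ distance between $\gamma_i$ and the law of $\theta^i$ under $P$. Then $r_{R-1}\le G/R$ and $r_{i-1}\le r_i/(1+\tau^2)+G/R$, so every $r_i\le2G/(R\tau^2)$. The mean of $W$ decreases as $\lambda$ increases, so $-\log z_G\le(G/R)\sum_{i<R}\mathbb E_{\gamma_i}W$. Since $W$ is 1-Lipschitz,

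$$
\mathbb E_P(\log\omega)_+\le1+\mathbb E_P\log\omega\le1+G\max_ir_i\le1+32pR^{-1/3}=:D .
$$

*Resampling.* Let $P'$ be $P$ conditioned on $\theta^{R-1}\in K$. Its endpoint has law $\pi_K$. Also $P'\le2P$, and $\omega'=dP'/dQ\le2\omega$ is known up to a constant.

Run $M=\lceil2e^{D/\eta}/\eta\rceil$ independent paths from $Q$. Select one with probability proportional to $\omega'$, choosing arbitrarily if all weights vanish. By Jensen's inequality, the selected path has density at least $M\omega'/(\omega'+M-1)$ relative to $Q$. Its total variation distance from $P'$ is therefore at most

$$
\mathbb E_{P'}\frac{\omega'}{\omega'+M}\le\eta+2P(\log\omega>D/\eta)\le3\eta .
$$

Allow $\lceil e^{16\tau p}\log(MR/\eta)\rceil$ proposals in each rejection step. The probability that any step fails is then at most $\eta$. The procedure uses at most $R$ rounds, and replacing $\eta$ by $\eta/4$ gives the statement. ∎

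### A.3 Proof of Theorems 1 and 2

We first define the random instances and then prove four lemmas about them.

Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Let $\delta=1/6000$, and let $\beta\le1/2$ be a positive absolute constant chosen in Lemma 2. Set

$$
T=R+1,\qquad d=\Big\lfloor\frac{p-1}T\Big\rfloor,\qquad h=\frac\delta T,
$$

$$
w=\frac{\delta^2\sqrt d}{T^2},\qquad \ell=\frac w{48T},\qquad L=\frac{\ell^2}8,\qquad \Lambda=\frac{h\sqrt d}{250}=\frac{Tw}{250\delta}.
$$

The assumption $\varepsilon<1$ implies $p/R^7>1/c$. By taking $c$ small, we may assume that $p/R^7$ exceeds any given absolute constant. In particular $Td\le p\le2Td$ and $L\ge1$. Up to absolute constant factors, $L$ equals $p/R^7$ and $w^2$ equals $p/R^5$.

Among the coordinates $\theta_2,\dots,\theta_p$, choose disjoint blocks $x_1,\dots,x_T\in\mathbb R^d$. Independently for each $j\le T$ and $i\le d$, draw a uniform sign $v_{ji}$ and an independent phase $\varphi_{ji}$, uniform on $[-h/2,h/2]$. With $a,b$ from (1), put

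$$
a_{ji}(z)=a(z+\varphi_{ji}),\qquad b_{ji}(z)=b(z+\varphi_{ji}),\qquad \nu_j=1+\|x_j\|^2/d .
$$

The functions $a(z)-z$ and $b(z)-z$ are odd and $h$-periodic. For fixed $z$, the variables $a_{ji}(z)-z$ and $b_{ji}(z)-z$ therefore have mean zero. They are bounded by $h$ in absolute value, so

$$
\sum_ia_{ji}(x_{ji})^2\le2d\nu_j,\qquad\sum_ib_{ji}(x_{ji})^2\le2d\nu_j. \tag{2}
$$

Define $Z_0=w$ and, for $1\le j\le T$,

$$
X_j=\frac1{\sqrt d}\sum_iv_{ji}a_{ji}(x_{ji})+\ell\nu_j,\qquad Z_j=\frac1{\sqrt d}\sum_iv_{ji}b_{ji}(x_{ji})-\ell\nu_j,\qquad D_j=Z_{j-1}-X_j .
$$

Let $H(t)=\Lambda\int_0^t\chi(4Ts/w)\,ds$. This convex function vanishes for $t\le0$ and has slope $\Lambda$ for $t\ge w/(8T)$. For $r\le T$ and $\sigma=\pm1$, set

$$
V_r(\theta)=\frac{\|\theta\|^2}2+\sum_{j=1}^rH(D_j),\qquad
\Gamma^\sigma=\beta w^2\chi(Z_T/w)\{1-\sigma\sin(\theta_1/w)\},\qquad V^\sigma=V_T+\Gamma^\sigma .
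$$

We call $H(D_j)$ the $j$th link, and write $U^\sigma=V^\sigma-\|\theta\|^2/2$. The function $V_r$ does not involve $\sigma$ or the signs $v_{r+1},\dots,v_T$.

**Lemma 2 (Curvature).** *For a suitable absolute constant $\beta$:*

*(i) Each $V_r$ is strongly convex. This remains true if the terms $v_{ri}a_{ri}$ in $X_r$ are replaced by arbitrary $C^2$ functions whose second derivatives are bounded by $26/h$ in absolute value.*

*(ii) $V^\sigma\in\mathcal V_p(CR^2)$.*

*(iii) $U^\sigma\ge0$ everywhere, and $U^\sigma\le2\delta p$ on $B(\sqrt p)$. Consequently $\{V^\sigma\le\rho\}\in\mathcal C_p$ for every $\rho\in[p/6,p/2]$.*

*Proof.* The Hessians of $X_j$ and $Z_j$ act on block $j$, and their norms are at most $26/(h\sqrt d)+2\ell/d\le28/(h\sqrt d)$. We have

$$
\nabla^2V_r=I+\sum_{j\le r}H''(D_j)\nabla D_j\nabla D_j^\top+\sum_{j\le r}H'(D_j)\nabla^2D_j. \tag{3}
$$

The first sum is positive semidefinite. The second is block diagonal, with norm at most $56\Lambda/(h\sqrt d)\le1/4$. This proves (i).

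By (2), the normalized signed sums in $X_j$ and $Z_j$ are at most $(2d\nu_j)^{1/2}$ in absolute value. If $D_j>0$ with $j\ge2$, it follows that

$$
\ell(\nu_{j-1}+\nu_j)\le2\{d(\nu_{j-1}+\nu_j)\}^{1/2}.
$$

Similarly, $D_1>0$ gives $\ell\nu_1\le2(d\nu_1)^{1/2}$, because $w\le\sqrt d/2$. The inequality $Z_T>0$ gives the same bound for block $T$. In each case, every block $k$ involved satisfies $\|\nabla(\ell\nu_k)\|\le2\ell(\nu_k/d)^{1/2}\le4$, and so $\|\nabla X_k\|,\|\nabla Z_k\|\le8$.

Each block appears in at most two links. The first sum in (3) therefore has norm at most $256\sup H''\le CT^2$. The same gradient bound, together with $w\|\nabla^2Z_T\|\le1$, gives $\|\nabla^2\Gamma^\sigma\|\le C\beta$. Choosing $\beta$ so that this is at most $1/4$ proves (ii).

On $B(\sqrt p)$ we have $\sum_j\nu_j\le3T$, and hence

$$
\sum_j(D_j)_+\le w+2\sum_j(2d\nu_j)^{1/2}\le6T\sqrt d .
$$

Thus $U^\sigma\le6\Lambda T\sqrt d+w^2\le2\delta p$ there. Nonnegativity is immediate. The inclusions defining $\mathcal C_p$ follow because $1/8+2\delta<1/6$. ∎

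The next two lemmas hold for both solvers. In the constrained case, fix any $\rho\in[p/6,p/2]$ and read $S(V,g)$ as $S(\{V\le\rho\},g)$.

For a point $\theta$ chosen independently of $v_j$, Hoeffding's inequality and (2) give

$$
\mathrm{pr}\{X_j(\theta)\le0\}\le e^{-L},\qquad\mathrm{pr}\{Z_j(\theta)\ge0\}\le e^{-L}. \tag{4}
$$

The central step shows that the second bound nearly survives when $\theta$ is computed by a solver that does use $v_j$. The passage from a count of fixed points to a bound on total probability parallels the fixed-point characterization of consistent classical processes by Baumeler and Wolf (2016).

**Lemma 3 (A solve does not activate the next link).** *Fix $j\le T$, a request $g$, all phases, and $v_1,\dots,v_{j-1}$. With respect to the random signs $v_j$,*

$$
\mathrm{pr}\big[Z_j\{S(V_j,g)\}\ge0\big]\le27(d/h)\,e^{-L}.
$$

*Proof.* Drop the index $j$ from $v_j$, $a_{ji}$, $b_{ji}$ and $\varphi_{ji}$. For $v\in\{-1,1\}^d$, let $\theta(v)=S(V_j,g)$, and let $z_1(v),\dots,z_d(v)$ be its coordinates in block $j$. For an integer $k\ge1$, let $E_k$ be the set of $v$ for which $Z_j\ge0$ and $k\le\nu_j<k+1$ at $\theta(v)$.

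A *rule* is a list $f=(f_1,\dots,f_d)$ of Borel maps $f_i:\mathbb R\to\{-1,1\}$. Call $v$ a *fixed point* of $f$ if

$$
v_i=f_i\big[b_i\{z_i(v)\}\big]\qquad(i=1,\dots,d). \tag{5}
$$

We claim that every rule has at most $9dk/h$ fixed points in $E_k$.

Given $f$, define

$$
A_i(z)=\int_{-\varphi_i}^zf_i\{b_i(t)\}\,a_i'(t)\,dt .
$$

Since $b_i$ is constant on each rise of $a_i$, the function $A_i$ is obtained from $a_i$ by reversing the direction of some rises. Both $a_i'$ and $a_i''$ vanish at the ends of a rise, so $A_i$ is $C^2$ with $|A_i''|\le26/h$. Moreover $|A_i|\le|a_i|$, and both functions take values in $h\mathbb Z$ on the flats.

Let $v\in E_k$ be a fixed point. If $z_i(v)$ lies in a closed rise, then (5) gives $A_i'=v_ia_i'$ on that rise and on the two adjacent flats. Otherwise $z_i(v)$ is interior to a flat, where both derivatives vanish. In either case, $v_ia_i-A_i$ equals a constant in $h\mathbb Z$ near $z_i(v)$. Hence there is an integer $m$ such that, in a neighborhood of $\theta(v)$,

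$$
\sum_iv_ia_i(x_{ji})=\sum_iA_i(x_{ji})+mh. \tag{6}
$$

By (2), $|m|h\le2\sum_i|a_i\{z_i(v)\}|\le4dk$. So $m$ takes at most $9dk/h$ values.

Let $V_{f,m}$ be obtained from $V_j$ by substituting the right side of (6) for the left side everywhere. It is strongly convex by Lemma 2(i), and it depends on $v$ only through $m$. It agrees with $V_j$ near $\theta(v)$, so Lemma 1 gives

$$
\theta(v)=S(V_{f,m},g).
$$

Thus $(f,m)$ determines $\theta(v)$, and then (5) determines $v$. This proves the claim.

Now choose the rule at random. Let $s=\ell/(4\sqrt d)$, and draw independent uniform variables $\zeta_i$ on $[0,1]$. Set $f_i(t)=1$ if and only if $\zeta_i\le e^{st}/\{2\cosh(st)\}$.

Fix $v\in E_k$ and write $t_i=b_i\{z_i(v)\}$. The definition of $E_k$ and (2) give $\sum_iv_it_i\ge\ell k\sqrt d$ and $\sum_it_i^2\le4dk$. Since $\cosh t\le e^{t^2/2}$, the probability that $v$ is a fixed point is

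$$
\prod_i\frac{e^{sv_it_i}}{2\cosh(st_i)}\ge2^{-d}\exp\big(s\ell k\sqrt d-2s^2dk\big)=2^{-d}e^{Lk}.
$$

Summing over $v\in E_k$ and using the claim gives $2^{-d}|E_k|\le9(d/h)ke^{-Lk}$. The lemma follows because $\sum_{k\ge1}ke^{-Lk}\le3e^{-L}$ when $L\ge1$. ∎

**Lemma 4 (One link per round).** *For any $(R,N)$-procedure, define its simulated run by answering the requests of round $r$ with $V_r$. With probability at least $1-CNp^2e^{-L}$, the runs on $V^+$ and $V^-$ with the same seed both coincide with the simulated run.*

*Proof.* In the simulated run, the requests of round $r$ are functions of the seed, the phases and $v_1,\dots,v_{r-1}$. Let $\theta$ be the answer to one of them. It is independent of $v_{r+1},\dots,v_T$. Apply Lemma 3 to block $r$, and (4) to the later blocks. Since $d/h\le p/\delta$, outside an event of probability $Cpe^{-L}$ we have

$$
Z_j(\theta)<0\quad(r\le j\le T),\qquad X_j(\theta)>0\quad(r<j\le T).
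$$

These inequalities are strict. All links after the $r$th, and both terms $\Gamma^\pm$, therefore vanish near $\theta$. Hence $V^+=V^-=V_r$ near $\theta$, and Lemma 1 shows that $\theta$ is the true answer for both signs. Take a union bound over the at most $NR$ simulated requests. On the remaining event, the three runs agree by induction on $r$. ∎

We next show that the posterior does reach the end of the chain.

**Lemma 5 (The posterior).** *For $\sigma=\pm1$,*

$$
\mathbb E\,\pi_{V^\sigma}\big(Z_T\le w/2\ \text{ or }\ \sigma\theta_1\le\beta w/8\big)\le24Te^{-L}+12e^{-Tw^2}+e^{-\beta^2w^2/32}.
$$

*Proof.* Let $\mu=N(0,I_p/2)$, so that $\pi_{V^\sigma}\propto e^{-U^\sigma}\mu$. Fix the signs $v_{ji}$; all expectations below are over the phases. Write

$$
X_j=u_j+e_j+\ell\nu_j,\qquad Z_j=u_j+e_j'-\ell\nu_j,\qquad u_j=v_j^\top x_j/\sqrt d .
$$

At a fixed $\theta$, each of $e_j$ and $e_j'$ is a sum of $d$ independent mean-zero terms bounded by $h/\sqrt d$.

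*The normalizing constant.* Let $m\in\mathbb R^p$ have blocks $wv_j/\sqrt d$ and zeros elsewhere, so $\|m\|^2=Tw^2$. Let $\mathcal G$ be the set of $\xi$ such that, at $\theta=m+\xi$,

$$
|u_j-w|\le\ell/2,\qquad|e_j|\le\ell/2,\qquad|e_j'|\le\ell/2\qquad(j=1,\dots,T).
$$

The normal tail bound and Hoeffding's inequality give $\mathbb E\mu(\mathcal G^c)\le6Te^{-L}$. Hence $\mu(\mathcal G)\ge3/4$ with probability at least $1-24Te^{-L}$.

For $\xi\in\mathcal G$ we have $Z_j\le w\le X_j$ at $m+\xi$ for every $j$. All links then vanish, and $U^\sigma(m+\xi)\le w^2$. On the half-space $m^\top\xi\le0$, which has $\mu$-measure $1/2$, the density of $\mu$ at $m+\xi$ is at least $e^{-Tw^2}$ times its density at $\xi$. Thus, with probability at least $1-24Te^{-L}$,

$$
\int e^{-U^\sigma}d\mu\ge\tfrac14e^{-2Tw^2}. \tag{7}
$$

*The cost of breaking the chain.* Telescoping gives

$$
\sum_{j=1}^TD_j=w-Z_T+\sum_{j=1}^T(e_j'-e_j)-2\ell\sum_{j=1}^T\nu_j. \tag{8}
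$$

The Gaussian norm bound gives $\mu(\sum_j\nu_j>3T)\le e^{-Td/2}$. For fixed $\theta$, Hoeffding's inequality gives

$$
\mathrm{pr}\Big\{\sum_j(e_j'-e_j)<-w/8\Big\}\le\exp\{-w^2/(512Th^2)\}.
$$

Outside these two events, $Z_T\le w/2$ implies $\sum_jD_j\ge w/4$ by (8). Convexity and monotonicity of $H$ then give $U^\sigma\ge TH\{w/(4T)\}\ge\Lambda w/8$. Therefore

$$
\mathbb E\int_{Z_T\le w/2}e^{-U^\sigma}d\mu\le e^{-Td/2}+e^{-Tw^2/(512\delta^2)}+e^{-Tw^2/(2000\delta)}\le3e^{-3Tw^2}.
$$

Together with (7), this yields

$$
\mathbb E\,\pi_{V^\sigma}(Z_T\le w/2)\le24Te^{-L}+12e^{-Tw^2}.
$$

*The first coordinate.* Condition on $\theta_2,\dots,\theta_p$, and suppose $Z_T>w/2$. Then $t=\sigma\theta_1$ has density proportional to $e^{-F(t)}$, where $F(t)=t^2-\beta w^2\sin(t/w)$. This function is convex, and $F'(\beta w/4)\le-\beta w/4$. For every $t\le\beta w/8$ it follows that

$$
F(t)-F(t+\beta w/8)\ge\beta^2w^2/32 .
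$$

Integrating shows that the conditional probability of $t\le\beta w/8$ is at most $e^{-\beta^2w^2/32}$. ∎

We now prove the two theorems.

*Proof of Theorem 2.* Use the pair $V^\pm$, which lies in $\mathcal V_p(CR^2)$ by Lemma 2. For an absolute constant $c_1>0$, the error in Lemma 5 is at most $Cp\exp(-c_1p/R^7)$, and the error in Lemma 4 is at most $CNp^2\exp(-c_1p/R^7)$. Take $c\le c_1$ small enough that $\Delta\le\beta w/8$. Since $p$ may be assumed large, parts (a) and (b) follow.

For (c), the output of the simulated run is independent of $v_T$, because $T=R+1$. By (4), it lies in the set $\{Z_T>w/2\}$ with probability at most $e^{-L}$. By Lemma 4, the true output lies there with probability at most $CNp^2e^{-L}$. The expected posterior mass of this set is at least $1-Cp\exp(-c_1p/R^7)$, by Lemma 5. This proves (c). ∎

*Proof of Theorem 1.* We pass to a sublevel set using the auxiliary variable of slice sampling (Neal, 2003). For fixed signs and phases, consider the law of $(\theta,\rho)\in\mathbb R^p\times\mathbb Z$ proportional to

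$$
e^{-\|\theta\|^2/2-\rho}\,\mathbf 1\{V^\sigma(\theta)\le\rho\}.
$$

Let $q$ be the marginal law of $\rho$. It is the same for both values of $\sigma$, since reflecting $\theta_1$ exchanges $V^+$ and $V^-$. Given $\rho$, the law of $\theta$ is $\pi_{\{V^\sigma\le\rho\}}$. The marginal density of $\theta$ is proportional to $\exp(-\|\theta\|^2/2-\lceil V^\sigma\rceil)$, so

$$
\sum_\rho q(\rho)\,\pi_{\{V^\sigma\le\rho\}}\le e\,\pi_{V^\sigma}. \tag{9}
$$

Lemma 2(iii) and $\mu\{B(\sqrt p)\}\ge1/2$ give $\pi_{V^\sigma}\le2e^{2\delta p}\mu$. Under $\mu$, the quantity $\|\theta\|^2/2$ lies in $[p/6,p/3]$ with probability at least $1-2e^{-p/72}$. Under the joint law, we therefore have $V^\sigma\in[p/6,p/3+2\delta p]$ outside an event of probability at most $4e^{1+2\delta p-p/72}$. Given $\theta$, the variable $\rho-\lceil V^\sigma\rceil$ is geometric with ratio $e^{-1}$. For large $p$, it follows that

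$$
q([p/6,p/2])\ge1/2
$$

for every choice of signs and phases.

This interval contains at most $p/2$ integers, so one of them has $q$-mass at least $1/p$. By the pigeonhole principle, there is a deterministic integer $\rho\in[p/6,p/2]$ for which the event $\mathcal A=\{q(\rho)\ge1/p\}$ has probability at least $1/p$.

Draw the signs and phases conditionally on $\mathcal A$, and put $K^\pm=\{V^\pm\le\rho\}$. These sets lie in $\mathcal C_p$ by Lemma 2(iii), and (9) gives

$$
\pi_{K^\sigma}\le ep\,\pi_{V^\sigma}.
$$

Conditioning on $\mathcal A$ multiplies the expectation of any nonnegative variable by at most $p$. The bound of Lemma 5 thus holds for $\pi_{K^\sigma}$ with an extra factor $ep^2$. Lemma 4 applies to the constrained solver at the fixed level $\rho$, with an extra factor $p$ in its error. So does the bound on the probability that the output lies in $\{Z_T>w/2\}$.

The argument for Theorem 2 now gives (a) with error at most $Cp^3\exp(-c_1p/R^7)$, and gives (b) and (c) with error at most $CNp^3\exp(-c_1p/R^7)$. Since we may assume $p\ge C$, these errors are at most $\varepsilon$ and $N\varepsilon$, respectively. ∎
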